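# When Faith in a Decision Market Is Justified

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A decision market runs one conditional prediction market per action, takes the action with the highest price, and calls off the other bets. A trader who can swing the decision can manipulate such a market. Chen and Kash suggested that the problem disappears if traders trust the market to end up right whatever they report. We determine when Bayesian traders can hold this belief. In our model, infinitely many traders each trade once on a signal that is then disclosed. Signals come from an exponential family, and the values of the actions are affine in its mean, up to a common increasing transformation. We characterize all *faithful* equilibria, those in which no finite group of traders affects the decision. Allowing any tie-breaking rule, their decisions are exactly those that pick the best action from a fixed set satisfying a covariance condition. If traders test each action on a separate random subject, some faithful equilibrium always takes the best action. If they test all $n\ge2$ actions on the same subject, with $m\ge2$ strictly ranked outcomes whose joint distribution is unrestricted, such an equilibrium exists if and only if $n+m\le5$. No other decision rule applied to closing prices moves this threshold, and for $m\ge4$ every faithful equilibrium of the highest-price rule ignores the evidence. Any positive probability of taking a uniformly random action restores accurate prices.

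**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Futarchy, Decision Selection Bias, Scoring Rules

## 1. INTRODUCTION

A decision maker who cannot interpret the evidence about his options can let informed traders bet on their consequences. Hanson [10, 12] proposed opening a market conditional on each action and taking the action that is forecast to do best. This is the MAX decision rule. Othman and Sandholm [15] showed that a trader who controls the decision may profit by steering it toward the action on which she can win the most.

The natural reply is that nobody controls the decision in a large market. Chen and Kash [6, Section 7.1] made this point under the heading "faith in markets." A trader who expects the right decision regardless of her report has nothing to steer, so an ordinary proper scoring rule should suffice. They did not determine whether traders who act on this expectation make it come true. This question concerns Hanson's mechanism in the conditions most favorable to it.

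The difficulty is that a bet on action $b$ counts only if $b$ is chosen. A trader who trusts the market therefore forecasts the result of $b$ on the assumption that $b$ turns out to be best. As evidence against $b$ accumulates, its price approaches its value in the least implausible state where it is best. That value may exceed the true value of the best action. The market then chooses wrongly because its traders expected it to choose correctly.

*We give a necessary and sufficient condition for faith to be justified, and identify every decision the market can reach when no finite group of traders affects it.* We work with infinitely many traders, exponential-family signals that are disclosed after each trade, and values that are affine in the state up to a common increasing transformation. The results are as follows.

- Every faithful equilibrium takes the best action from a fixed set. With suitable tie-breaking, a set arises exactly when it is *balanced*, a condition on the covariance of the evidence at states where actions tie. The prior and the scoring rule play no role.
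- With Gaussian evidence of covariance $\Omega$, the set of all actions is balanced exactly when $\Omega_S^{-1}\vec1\ge0$ for every principal submatrix $\Omega_S$.
- When traders test actions on separate subjects, every set is balanced. When they test all actions on one subject and there are $m$ outcomes, the balanced sets are those of size at most $\max(1,5-m)$.
- In these three environments, apart from boundary cases of the Gaussian one, no decision rule on closing prices has an always correct faithful equilibrium unless MAX does.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the characterization, which Section 5 applies. Section 6 treats other decision rules. Section 7 discusses randomization and signals that are never disclosed, and Section 8 concludes.

## 2. BACKGROUND AND RELATED WORK

A scoring rule pays $s_o(\vec q)$ for a forecast $\vec q$ when outcome $o$ occurs. It is *strictly proper* if $\sum_o p_os_o(\vec q)$ is maximized only at $\vec q=\vec p$. A market scoring rule [11] pays each trader her score less that of her predecessor.

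Chen and Kash [6] characterized proper scoring of a single expert under any decision rule. Oesterheld and Conitzer [14] determined what can be elicited when the decision maker follows an expert's recommendation. For markets, Chen, Kash, Ruberry, and Shnayder [7] proved that strict properness requires every action to have positive probability. Deterministic decisions have been obtained by other mechanisms, using competing experts who share their beliefs [13], verifiable proxies [16], or simultaneous reports [17]. These papers address a trader's influence on the decision. We keep the original mechanism and study what happens once that influence is gone.

That conditioning on the decision can distort prices is not our observation. Hanson [12] calls it *decision selection bias* and attributes it to a decision maker who will know more than the traders do. Dynomight [8] gives examples in which conditional prices misrank actions. We are not aware of an earlier characterization of when the bias survives unlimited evidence and a decision made by the prices themselves. Feedback from prices to actions can also obstruct the use of information in asset markets [4] and auctions [1]. In [4], as in our Section 6, states that call for different actions can produce the same price.

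Our traders condition on the event that their bet counts, as voters condition on being pivotal [2]. Lemma 4.1 adapts Berk's theorem [3] on posteriors whose prior excludes the truth. The matrix condition of Section 5 is a close relative of the positive cone condition in least angle regression [9].

## 3. OUR MODEL

There are actions $\mathcal A=\{1,\dots,n\}$ and a set $\mathcal O$ of $m$ outcomes, with $n,m\ge2$. The outcomes have distinct utilities $u(o)$, and $U(\vec p)=\sum_ou(o)p_o$. Let $\mathcal P=\Delta(\mathcal O)^n$ be the set of matrices with one distribution over outcomes for each action.

**Information.** Given a state $\theta\in\Theta\subseteq\mathbb R^d$, signals $z_1,z_2,\ldots\in\mathbb R^d$ are independent, with density
$$f(z\mid\theta)=\exp\big(\eta(\theta)\cdot z-\psi(\eta(\theta))\big)$$
with respect to a fixed measure. We assume this is a regular minimal exponential family, indexed by its mean $\theta$, and use the following standard facts [5]. The set $\Theta$ is open and convex. The function $\psi$ is convex and lower semicontinuous on $\mathbb R^d$, and $\eta$ is a diffeomorphism from $\Theta$ onto the open set $\{\psi<\infty\}$, with inverse $\nabla\psi$. The covariance matrix $C(\theta)=\nabla^2\psi(\eta(\theta))$ of a signal is smooth and positive definite. The common prior $\pi$ has a positive density on $\Theta$.

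If action $i$ is taken in state $\theta$, the outcome is drawn from $P_i(\theta)$, independently of the signals. The map $P:\Theta\to\mathcal P$ is smooth and has positive entries. We assume
$$U(P_i(\theta))=\varphi(\ell_i(\theta)),$$
where $\varphi$ is continuous and strictly increasing, and the $\ell_i$ are distinct affine functions with gradients $v_i$. We call $X_i=\ell_i(z)$ the *evidence* on action $i$. It is an unbiased estimate of $\ell_i(\theta)$.

We use three examples throughout.

- **Gaussian evidence.** Here $\Theta=\mathbb R^n$ and $z\sim N(\theta,\Omega)$. There are two outcomes, action $i$ yields the better one with log-odds $\theta_i$, and $X_i=z_i$.
- **Separate trials.** The state is any matrix in $\mathcal P$ with positive entries. A trader sees an independent draw from each row. For instance, she screens each candidate television show to a different viewer.
- **Paired trials.** The state is any distribution on $\mathcal O^n$ with full support, and $P_i$ is its $i$-th marginal. A trader sees one draw from it. For instance, she screens all the shows to one viewer.

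In both trial models, $z$ is the vector of indicators of what was drawn, with redundant coordinates dropped. The function $\varphi$ is the identity, and $X_i$ is the utility of the outcome drawn for action $i$.

**The market.** The market opens at a matrix $Q^0$ with positive entries. Trader $t=1,2,\dots$ is risk neutral. She sees $z_t$ and all earlier signals and reports, and reports $Q^t\in\mathcal P$. If action $i$ is taken and $o$ occurs, she receives $s_o(Q^t_i)-s_o(Q^{t-1}_i)$, where $s$ is bounded and strictly proper.

The *closing value* of action $i$ is $W_i=\limsup_tU(Q^t_i)$. The MAX rule takes an action of greatest closing value. Its tie-breaking rule may be random and may depend on $W$ and on $\theta$, which the disclosed signals reveal in the limit.

**Definition 3.1.** *A strategy profile is* faithful, *with decision function $\alpha:\Theta\to\Delta(\mathcal A)$, if the following holds after almost every finite sequence of signals, whatever reports accompany them. When later traders follow the profile, the action has conditional distribution $\alpha(\theta)$ for almost every $\theta$. The profile is a* faithful equilibrium *if every trader's report is also optimal at these histories. It is* efficient *if $\alpha$ picks the best action almost everywhere.*

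A profile that reaches the best action from every history is faithful. So is any profile in which a trader's report depends only on $t$ and her posterior, as it does in an ordinary prediction market. Indeed, $W$ is then unchanged by altering finitely many reports or permuting finitely many signals. By the Hewitt–Savage zero-one law, it is almost surely a function of $\theta$.

Call action $i$ *live* if $\alpha_i$ is not almost everywhere zero, and let $\pi_t$ be the posterior after $t$ signals. In a faithful profile, trader $t$ maximizes $\sum_{i,o}s_o(Q_i^t)\int\alpha_iP_{i,o}\,d\pi_t$. By strict properness, her report is optimal exactly when
$$Q^t_i=\frac{\int\alpha_i(x)P_i(x)\,d\pi_t(x)}{\int\alpha_i(x)\,d\pi_t(x)}\qquad\text{for every live }i. \tag{1}$$

## 4. CHARACTERIZING FAITHFUL EQUILIBRIA

For a nonempty $L\subseteq\mathcal A$, let $V_L=\max_{i\in L}\ell_i$, and let $T_L(w)$ be the set of maximizers at state $w$. The maximizer is unique almost everywhere. We write $\alpha^L$ for the decision function that picks it.

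**Definition 4.1.** *A set $L$ is* balanced *if each of its members is the unique maximizer at some state, and the following holds. For every state $w$, every $b\in T=T_L(w)$, and every convex combination $Y$ of the $X_c$ with $c\in T\setminus\{b\}$,*
$$\min_{c\in T}\ \mathrm{Cov}_w(X_c,\,X_b-Y)\le0. \tag{2}$$
*It is* strictly balanced *if all these inequalities are strict.*

Informally, evidence that $b$ beats its tied rivals must not be good news about all of the tied actions. A single action is always strictly balanced.

**THEOREM 4.1.** *A function $\alpha$ is the decision function of a faithful equilibrium of MAX, for some tie-breaking rule, if and only if $\alpha=\alpha^L$ almost everywhere for a balanced set $L$. If $L$ is strictly balanced, such an equilibrium exists for every tie-breaking rule.*

In particular, an efficient faithful equilibrium exists, for some tie-breaking rule, exactly when the actions that are uniquely best at some state form a balanced set.

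We first identify the closing prices. The Kullback–Leibler divergence between the signal distributions at $\theta$ and $x$ is
$$K(\theta,x)=\psi(\eta(x))-\psi(\eta(\theta))-(\eta(x)-\eta(\theta))\cdot\theta .$$
For a live action $b$, let $R_b$ be the support in $\Theta$ of the measure $\alpha_b\,d\pi$. Let $M_b(\theta)$ be the set of minimizers of $K(\theta,\cdot)$ on $R_b$.

**LEMMA 4.1.** *Let $b$ be live.*

1. *The set $M_b(\theta)$ is nonempty and compact. If reports satisfy (1) and the signal averages $\bar z_t$ converge to $\theta$, then $W_b$ lies between the minimum and maximum of $\varphi\circ\ell_b$ on $M_b(\theta)$. If moreover $M_b(\theta)=\{x\}$, then $Q_b^t\to P_b(x)$.*
2. *If $\theta^k\to w\in R_b$ and $x^k\in M_b(\theta^k)$, then $x^k\to w$.*
3. *We have $\nabla_xK(\theta,x)=C(x)^{-1}(x-\theta)$. Every state is the center of a closed ball $B$ on which $K(\theta,\cdot)$ is strictly convex for all $\theta\in B$.*

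PROOF. As a function of $\eta(x)$, the divergence is convex and lower semicontinuous, has Hessian $C(x)$, and attains its minimum of $0$ at $\eta(\theta)$. Hence $|\eta(x)-\eta(\theta)|\le c_\theta(1+K(\theta,x))$ for some constant $c_\theta$, and its sublevel sets are compact. So $M_b(\theta)$ is nonempty and compact. Let $\kappa$ be the minimum value on $R_b$.

The density of $\pi_t$ with respect to $\pi$ is proportional to
$$\exp\big(-t\,[K(\theta,x)-(\eta(x)-\eta(\theta))\cdot(\bar z_t-\theta)]\big).$$
The bracket differs from $K$ by at most $\delta_t(1+K)$, where $\delta_t=c_\theta|\bar z_t-\theta|\to0$. Fix $\gamma>0$ and integrate against $\alpha_b\,d\pi$. The set $\{K\ge\kappa+2\gamma\}$ contributes at most $e^{-t(\kappa+2\gamma-o(1))}$. The open set $\{K<\kappa+\gamma\}$ meets $R_b$, so it contributes at least a positive constant times $e^{-t(\kappa+\gamma+o(1))}$. By compactness, every neighborhood of $M_b(\theta)$ contains $R_b\cap\{K<\kappa+2\gamma\}$ for small $\gamma$. The average in (1) therefore concentrates on $M_b(\theta)$. Part 1 follows because $P_b$ is bounded and continuous.

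For part 2, note that $K(\theta^k,x^k)\le K(\theta^k,w)\to0$. The Hessian $C$ is bounded below near $w$. By convexity there is $c>0$ such that, for $\theta$ near $w$ and small $r$, $|\eta(x)-\eta(\theta)|\ge r$ implies $K(\theta,x)\ge cr^2$. Thus $x^k\to w$.

The formula in part 3 is the chain rule. It shows that the Hessian in $x$ equals $C(w)^{-1}$ at $\theta=x=w$, so this Hessian is positive definite nearby. □

PROOF OF THEOREM 4.1. Suppose first that $L$ is balanced. Let traders report (1), with $\alpha=\alpha^L$, on the rows in $L$, and predict the worst outcome with certainty on the other rows. For $b\in L$ we have $R_b=\{x\in\Theta:\ell_b(x)=V_L(x)\}$.

Fix $\theta$ with $T_L(\theta)=\{a\}$. Almost surely $\bar z_t\to\theta$, so $W_a=\varphi(V_L(\theta))$. This exceeds the closing value of every action outside $L$. Now take $b\in L\setminus\{a\}$ and $x\in M_b(\theta)$. The constraints defining $R_b$ are linear, so the first-order conditions give
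$$x-\theta=C(x)\sum_{c\in T_L(x)\setminus\{b\}}\lambda_c(v_b-v_c),\qquad\lambda_c\ge0. \tag{3}$$
Since $x\ne\theta$, the sum $\Lambda=\sum_c\lambda_c$ is positive. Put $Y=\sum_c\lambda_cX_c/\Lambda$. For each $c\in T_L(x)$,
$$\ell_b(x)=\ell_c(x)=\ell_c(\theta)+\Lambda\,\mathrm{Cov}_x(X_c,X_b-Y).$$
By (2), $\ell_b(x)\le V_L(\theta)$, so $W_b\le W_a$. Under strict balance $W_b<W_a$, since $M_b(\theta)$ is compact. Otherwise we break ties in favor of $a$. Changing finitely many reports does not change $W$. The profile is thus faithful with decision function $\alpha^L$, and by (1) it is an equilibrium.

Conversely, take a faithful equilibrium and let $L$ be its set of live actions. Almost every $\theta$ with $\alpha_a(\theta)>0$ lies in $R_a$, and there $W_a=\varphi(\ell_a(\theta))$. Since MAX chooses $a$ with positive probability at such a state, Lemma 4.1 shows that almost every $\theta$ has the following property:
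$$\text{if }\alpha_a(\theta)>0\text{ and }b\in L,\text{ then }\ell_b(x)\le\ell_a(\theta)\text{ for some }x\in M_b(\theta). \tag{4}$$
Call these states *good*. The good states with $\alpha_a>0$ are dense in $R_a$.

*Step 1: the decision changes only at ties.* Let $w\in R_a\cap R_b$. Approach $w$ by good states with $\alpha_a>0$. Then (4) and Lemma 4.1(2) give $\ell_b(w)\le\ell_a(w)$, and equality follows by symmetry. The sets $R_a$ are closed in $\Theta$ and cover it. Setting $V=\ell_a$ on $R_a$ therefore defines a continuous function.

The hyperplanes $\{\ell_i=\ell_j\}$ cut $\Theta$ into open convex cells. Within a cell the sets $R_a$ are disjoint, so by connectedness exactly one of them meets it. Label the cell with that action $a$. Then $\alpha_a=1$ almost everywhere on the cell, and $R_a$ is the closure in $\Theta$ of the cells labeled $a$.

*Step 2: $V$ is convex.* Let $w$ lie on exactly one of the hyperplanes, between cells labeled $a\ne b$. By Step 1, this hyperplane is $\{\ell_a=\ell_b\}$. Near $w$, the function $V$ is therefore either $\max(\ell_a,\ell_b)$ or $\min(\ell_a,\ell_b)$.

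Suppose it is the minimum, so that $R_b$ coincides with $\{\ell_a\ge\ell_b\}$ near $w$. Take good states $\theta^k\to w$ with $\alpha_a(\theta^k)>0$ in the cell labeled $a$, and points $x^k\in M_b(\theta^k)$ as in (4). Then $x^k\to w$ and $x^k\ne\theta^k$. For large $k$, the first-order conditions give
$$x^k-\theta^k=\lambda_kC(x^k)(v_a-v_b),\qquad\lambda_k>0,\qquad\ell_a(x^k)=\ell_b(x^k).$$
By (4), $v_a\cdot(x^k-\theta^k)\le0$. Dividing by $\lambda_k$ and taking the limit yields $v_a^{\mathsf T}C(w)(v_a-v_b)\le0$. Symmetrically, $v_b^{\mathsf T}C(w)(v_b-v_a)\le0$. Adding these gives
$$(v_a-v_b)^{\mathsf T}C(w)(v_a-v_b)\le0,$$
which is impossible because $v_a\ne v_b$.

Hence $V$ is convex along every segment that has its endpoints in cells and crosses one hyperplane at a time. Such segments are dense and $V$ is continuous, so $V$ is convex. A convex function that equals $\ell_a$ on an open set is at least $\ell_a$ everywhere. Thus $V=V_L$ and $\alpha=\alpha^L$ almost everywhere. Each live action is the unique maximizer on its cells.

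*Step 3: $L$ is balanced.* Suppose (2) fails for $w$, $b$, and $Y=\sum_c\lambda_cX_c$. Put $y=\sum_c\lambda_c(v_b-v_c)$ and $\theta^\varepsilon=w-\varepsilon C(w)y$. For every $c\in T_L(w)$,
$$\ell_c(\theta^\varepsilon)=\ell_b(w)-\varepsilon\,\mathrm{Cov}_w(X_c,X_b-Y)<\ell_b(w).$$
So $V_L(\theta^\varepsilon)<\ell_b(w)$ for small $\varepsilon>0$.

By parts 2 and 3 of Lemma 4.1, for $\theta$ near $w$ the set $M_b(\theta)$ consists of the unique minimizer of a strictly convex function on the compact convex set $R_b\cap B$. This minimizer is continuous in $\theta$. At $\theta^\varepsilon$ it equals $w$, because $w$ satisfies (3). Therefore (4) fails on an open set around $\theta^\varepsilon$, a contradiction. □

The equilibria with $L\ne\mathcal A$ that we constructed have traders lower the prices of actions on which they can earn nothing. Suppose traders instead leave such rows at their opening values. In each of our three examples, with positive probability all true values lie below all opening values, and MAX would then choose an action that is not live. Under this convention, therefore, every faithful equilibrium in these examples is efficient, and there is none at all unless $\mathcal A$ is balanced.

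## 5. BALANCED SETS

Balance has a simple test when the $v_i$ are linearly independent, as they are in our examples. The covariance matrix $\Omega=\Omega(w)$ of the $X_i$ is then positive definite. For a nonempty set $S$ of actions, define the *weights*
$$\mu^S=\frac{\Omega_S^{-1}\vec1}{\vec1^{\,\mathsf T}\Omega_S^{-1}\vec1},\qquad Y^S=\sum_{i\in S}\mu_i^SX_i .$$
Among combinations of these $X_i$ with coefficients summing to one, $Y^S$ has the least variance. It is the only one that is uncorrelated with every *contrast* on $S$, meaning every combination with coefficients summing to zero. We regard the centered $X_i$ as vectors and write $\langle\cdot,\cdot\rangle$ for covariance.

**LEMMA 5.1.** *Fix a positive definite $\Omega$.*

1. *If $\mu^T\ge0$, then (2) holds for $T$. If all entries of $\mu^T$ are positive, it holds strictly.*
2. *Let $S$ be a minimal set having a negative weight, say $\mu_b^S<0$. Then there are $J\subseteq S\setminus\{b\}$ and a convex combination $Y$ of the $X_c$, $c\in J$, such that $\langle X_c,X_b-Y\rangle>0$ for all $c\in J\cup\{b\}$.*

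PROOF. For part 1, $Z=X_b-Y$ is a nonzero contrast, so $\sum_c\mu_c^T\langle X_c,Z\rangle=0$. The numbers $\langle X_c,Z\rangle$ are not all zero, and both claims follow.

For part 2, let $I=S\setminus\{b\}$, and let $N\neq0$ be $X_b$ minus its projection on the affine hull of $\{X_c:c\in I\}$. The vector $Y^S-\mu_b^SN$ lies in this hull and is orthogonal to all contrasts on $I$. Hence
$$Y^S=Y^I+\mu_b^SN. \tag{5}$$
Let $Y$ be the point of the convex hull of $\{X_c:c\in I\}$ nearest to $X_b$. Let $J$ be its support and put $Z=X_b-Y$. Then $\langle Z,X_c\rangle\le\langle Z,Y\rangle$ for $c\in I$, with equality on $J$. By minimality $\mu^I\ge0$, so
$$0=\langle Z,Y^S\rangle=\langle Z,Y^I\rangle+\mu_b^S|N|^2<\langle Z,Y\rangle .$$
This proves the claim for $c\in J$. Finally, $\langle Z,X_b\rangle=|Z|^2+\langle Z,Y\rangle>0$. □

**COROLLARY 5.1.** *Suppose the $v_i$ are linearly independent and each member of $L$ is the unique maximizer in $L$ at some state. Then $L$ is balanced if and only if $\mu^S(w)\ge0$ for all $w$ and all nonempty $S\subseteq T_L(w)$. If these weights are all positive, $L$ is strictly balanced.*

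PROOF. Sufficiency is part 1 of the lemma. If some weight is negative, take $J$ and $b$ from part 2. By linear independence, there are states arbitrarily near $w$ at which $T_L$ is exactly $J\cup\{b\}$. The strict inequalities persist there and violate (2). □

With separate trials $\Omega(w)$ is diagonal, so every set is strictly balanced and faith is justified. This holds however strongly the prior correlates the actions.

With Gaussian evidence, $\mathcal A$ is balanced exactly when $\Omega_S^{-1}\vec1\ge0$ for all $S$. For two actions this reads $\Omega_{12}\le\min(\Omega_{11},\Omega_{22})$. As an example of failure, take $\Omega_{11}=1$, $\Omega_{12}=2$, and $\Omega_{22}=5$, so that the weights are $(3/2,-1/2)$. If traders expect an efficient decision, the worse action closes at log-odds $\frac32\theta_1-\frac12\theta_2$. In state $(6,0)$ the market closes at $(6,9)$ and takes the wrong action.

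Paired trials have a sharp threshold.

**THEOREM 5.1.** *With paired trials, a nonempty set $L$ is balanced if and only if $|L|\le\max(1,5-m)$, and it is then strictly balanced. Hence MAX has an efficient faithful equilibrium if and only if $n+m\le5$. If $m\ge4$, every faithful equilibrium almost surely takes one fixed action.*

PROOF. Rescale the utilities to have minimum $0$ and maximum $1$.

Suppose $m\le3$ and two actions $a,b$ tie. Let $\gamma$ be the middle utility if $m=3$, and $1/2$ if $m=2$. Since $X_b-X_a$ has mean zero,
$$\langle X_a,X_b-X_a\rangle=\mathbb E[(X_a-\gamma)(X_b-X_a)].$$
The integrand is never positive. It is negative with positive probability, because the state has full support. So (2) holds strictly.

Suppose $m=2$ and three actions $a,b,c$ tie. Their variances are then equal, so $\langle X_i,X_j-X_i\rangle=-d_{ij}/2$, where $d_{ij}=\Pr[X_i\ne X_j]$. For any convex combination $Y$ of $X_a$ and $X_c$,
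$$\langle X_a,X_b-Y\rangle+\langle X_c,X_b-Y\rangle=-\tfrac12(d_{ab}+d_{cb}-d_{ac})=-\Pr[X_a=X_c\ne X_b]<0 .$$
Again (2) holds strictly. Every action is uniquely best at some state, so all sets of the stated sizes are strictly balanced.

Now let $L$ consist of $b$ and $k\ge1$ rivals, where $k+m\ge5$. There are two $k$-tuples of utilities whose averages satisfy $0<y_-<y_+<1$:

- If $m\ge4$, use constant tuples at two interior utilities.
- If $m=3$, then $k\ge2$. Use $(\gamma,0,\dots,0)$ and $(\gamma,1,\dots,1)$.
- If $m=2$, then $k\ge3$. Use tuples with one and two entries equal to $1$.

Let $q=y_-/(1-y_++y_-)$. With probability $q$, set $X_b=1$ and give the rivals a uniformly random permutation of the higher tuple. Otherwise set $X_b=0$ and do the same with the lower tuple. All actions in $L$ then have mean $q$. Let $Y$ be the average of the rivals. By symmetry, each rival $c$ has
$$\langle X_c,X_b-Y\rangle=\langle Y,X_b-Y\rangle=q(1-q)(y_+-y_-)(1-y_++y_-)>0,$$
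and $\langle X_b,X_b-Y\rangle$ is larger still.

Give each action outside $L$ an independent outcome distributed like that of $b$. Then mix in a small amount of the uniform distribution on $\mathcal O^n$. The result is a state with full support at which all $n$ actions tie and (2) fails for $L$. The remaining claims follow from Theorem 4.1. □

The motivating examples of [6], two shows with three audience levels and three campaigns with two outcomes, both have $n+m=5$. With paired trials, adding an action or an outcome to either destroys the efficient faithful equilibrium.

Better information can also make the market worse. Give each trader the average of $n$ paired trials. This only divides the covariance by $n$, so Theorem 5.1 still applies. The average is sufficient for the $n$ trials, from which she can simulate a separate trial by keeping coordinate $i$ of trial $i$. For $m\ge4$ and the same prior over $P$, a market of less informed traders can therefore always choose correctly, while a market of better informed traders has only constant faithful equilibria.

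## 6. OTHER DECISION RULES

A decision maker who knows the environment might hope to undo the bias. Following [6], let him apply any measurable decision rule $D:\mathcal P\to\Delta(\mathcal A)$ to the closing matrix $\lim_tQ^t$. He may act arbitrarily if the reports do not converge. Definition 3.1, equation (1), and Lemma 4.1 are unchanged.

In the Gaussian example above, this freedom does not help. The states $(6,0)$ and $(7,9)$ have different best actions, but both close at $(6,9)$. We show that this obstruction is general.

**THEOREM 6.1.** *Suppose all actions tie at a state $w$, and the derivative $P'(w)$ maps onto the tangent space of $\mathcal P$. If all weights $\mu_i^S(w)$ are nonzero and at least one is negative, then no decision rule has an efficient faithful equilibrium.*

The weights are defined here. Surjectivity of $P'(w)$ forces the $v_i$ to be linearly independent, and forces $\varphi$ to have a nonzero derivative $\varphi'$ at the tied value.

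We first study a piecewise linear version of the problem. Let $\Gamma_b=\{\xi\in\mathbb R^n:\xi_b=\max_c\xi_c\}$. Let $p^b(\xi)$ be the point of $\Gamma_b$ nearest to $\xi$ in the norm given by $\Omega^{-1}$. Write $g_b(\xi)$ for its largest coordinate value and $S_b$ for the set of coordinates attaining it. The map $g=(g_1,\dots,g_n)$ is Lipschitz, and
$$p^b(\xi)=\xi+\Omega\sum_{c\in S_b\setminus\{b\}}\lambda_c(e_b-e_c),\qquad\lambda_c\ge0, \tag{6}$$
where the $e_i$ are the unit vectors. Taking the dot product with $\mu^{S_b}$, extended by zeros, gives $g_b(\xi)=\mu^{S_b}\cdot\xi$.

Call $\xi$ *regular* if the multipliers in (6) are positive for every $b$. Given $b$ and $S_b$, each multiplier is a nonzero linear function of $\xi$, so the irregular points lie in finitely many hyperplanes. A regular point has a unique largest coordinate, and the sets $S_b$ are constant near it.

**LEMMA 6.1.** *Suppose all weights are nonzero and at least one is negative. Then $g$ is linear and invertible near each regular point. Moreover, there are actions $a\ne b$ and regular points $\xi\in\Gamma_a$, $\xi'\in\Gamma_b$ with $g(\xi)=g(\xi')$.*

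PROOF. Let $\xi$ be regular and $c\in S_b\setminus\{b\}$. Then $p^b(\xi)\in\Gamma_c$. Also $p^b(\xi)\ne p^c(\xi)$, since coordinate $c$ is negative in $\Omega^{-1}(p^b(\xi)-\xi)$ and nonnegative in $\Omega^{-1}(p^c(\xi)-\xi)$. So $\xi$ is strictly closer to $\Gamma_c$ than to $\Gamma_b$. Ordering the actions by this distance makes the matrix of $g$ triangular, with nonzero diagonal entries $\mu_b^{S_b}$. This matrix and all its principal submatrices are invertible.

The irregular points have a null image. It therefore suffices to find $a\ne b$ such that $g(\Gamma_a)\cap g(\Gamma_b)$ contains a nonempty open set.

*Case 1: only the full set $\mathcal A$ has a negative weight.* Say $\mu_b^{\mathcal A}<0$, and put $I=\mathcal A\setminus\{b\}$. By (5) and $\langle N,Y^{\mathcal A}\rangle=0$,
$$\langle X_b-Y^I,Y^I\rangle=\langle N,Y^I\rangle=-\mu_b^{\mathcal A}|N|^2>0 .$$
Thus $Y^I$ is the unique convex combination of all the $X_i$ with least variance. Its support is exactly $I$, which determines $b$. So all other weights are positive.

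Take $J$ and $Y=\sum_c\lambda_cX_c$ from Lemma 5.1(2). Let $\chi$ equal $0$ on $J\cup\{b\}$ and $-1$ elsewhere. For small $\varepsilon>0$, the point $\xi=\chi-\varepsilon\Omega\sum_c\lambda_c(e_b-e_c)$ has $p^b(\xi)=\chi$ and $g_b(\xi)>\max_c\xi_c$. Move to a nearby regular point with the same inequality. It lies in some $\Gamma_a$ with $a\ne b$.

Whenever $S_c\ne\mathcal A$, the weights $\mu^{S_c}$ are positive and $g_c(\xi)\le\max_j\xi_j$. So $S_b=\mathcal A$, and by triangularity $S_c\ne\mathcal A$ for $c\ne b$. Hence $g(\xi)$ is interior to $\Gamma_b$. Thus $g$ maps a bounded subset of $\Gamma_a$ onto a bounded nonempty open set $G\subseteq\Gamma_b$.

We claim that each $q\in G$ also has a preimage in a fixed bounded subset of $\Gamma_b$. Since $g$ commutes with adding a constant to all coordinates, we may assume $q_b=0$. Consider the box on which $\xi_b=0$ and $-H\le\xi_c\le0$ for $c\ne b$. On this box $g_b=0$. If $\xi_c=0$, then $g_c(\xi)=0\ge q_c$. If $\xi_c=-H$, then $g_c(\xi)\le-H\mu_c^{S_c}\le q_c$ for large $H$, since only coordinate $b$ can have negative weight. By the Poincaré–Miranda theorem, these inequalities on opposite faces imply that $g$ takes the value $q$ in the box.

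*Case 2: a proper subset has a negative weight.* Let $S$ be a minimal such set and $E$ its complement. Apply Case 1 to $\Omega_S$ and its map $g^S$. We obtain actions $a,b$, an open set $G$, and two bounded sets of preimages. Let $\zeta$ range over these preimages.

At each point, the map $\rho\mapsto g_E(0,\rho)$ agrees with one of finitely many invertible linear maps, namely the principal submatrices above. So it agrees with a single one on some closed ball $B$ of strictly negative vectors. For small $\delta>0$ and $\rho\in B$, we have $g_S(\delta\zeta,\rho)=\delta g^S(\zeta)$. Indeed, the multipliers of the smaller problem satisfy (6), and they move the coordinates in $E$ by only $O(\delta)$.

As $\delta\to0$, the map $g_E(\delta\zeta,\cdot)$ converges uniformly to $g_E(0,\cdot)$. By Brouwer's theorem, for small $\delta$ its image of $B$ contains a fixed open ball $B'$, for every $\zeta$. Therefore $\delta G\times B'\subseteq g(\Gamma_a)\cap g(\Gamma_b)$. □

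PROOF OF THEOREM 6.1. Suppose $D$ has an efficient faithful equilibrium. As in Step 3 of Theorem 4.1, for $\theta$ near $w$ each $M_b(\theta)$ is a single point $x^b(\theta)$. The market closes at the matrix $F(\theta)$ with rows $P_b(x^b(\theta))$, and $D(F(\theta))$ picks the best action for almost every such $\theta$.

Let $A$ be the matrix with rows $v_i$, so that $\Omega=AC(w)A^{\mathsf T}$. Take $h\in\mathbb R^d$ with $Ah$ regular, and write $\theta=w+\varepsilon h$ and $x^b=w+\varepsilon\chi^b$. With active set $S_b$ and rescaled multipliers, (3) becomes
$$\chi^b-h=C(w+\varepsilon\chi^b)\sum_{c\in S_b\setminus\{b\}}\lambda_c(v_b-v_c),\qquad(v_b-v_c)\cdot\chi^b=0\quad(c\in S_b\setminus\{b\}).$$
At $\varepsilon=0$ this is a nonsingular linear system. Its solution has $A\chi^b=p^b(Ah)$ and the multipliers of (6). By the implicit function theorem, the solution extends smoothly in $(\varepsilon,h)$. The multipliers stay positive and the other constraints stay slack, so by Lemma 4.1 this solution gives $x^b$ for small $\varepsilon>0$.

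Consequently $(F(w+\varepsilon h)-P(w))/\varepsilon$ converges locally in $C^1$ to the map $F^0$ with rows $P_b'(w)\chi^b$, where $\chi^b$ is the solution at $\varepsilon=0$. This map satisfies
$$U(F_b^0(h))=\varphi'g_b(Ah),\qquad F^0(h+e)=F^0(h)+P'(w)e\quad\text{for }e\in\ker A.$$
Now $P'(w)$ maps $\ker A$ onto the tangent matrices on all of whose rows $U$ vanishes. Together with Lemma 6.1, this has two consequences. First, $F^0$ has a surjective derivative wherever $Ah$ is regular. Second, we can choose $h,h'$ with $Ah=\xi$, $Ah'=\xi'$, and $F^0(h)=F^0(h')$.

For small $\varepsilon$, the rescaled maps are still submersions near $h$ and $h'$, and both images contain this common value. So $F$ maps two open sets of states, with best actions $a$ and $b$, submersively onto the same nonempty open set of matrices. Under a submersion, a subset of the image with positive measure has a preimage of positive measure. Thus, at almost every matrix in this set, $D$ must choose $a$ with probability one and also $b$ with probability one. This is a contradiction. □

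**COROLLARY 6.1.** *With paired trials, some decision rule has an efficient faithful equilibrium if and only if $n+m\le5$. With Gaussian evidence and no zero weights, some decision rule has one if and only if all weights are positive.*

PROOF. In the positive cases MAX works, with any fixed tie-breaking order. In both models $P'$ is surjective, and the Gaussian claim follows by taking $w=0$.

For paired trials with $n+m\ge6$, use the state from the proof of Theorem 5.1. All actions tie there, and some weight is negative by Lemma 5.1(1). The entries of $(\det\Omega_S)\Omega_S^{-1}\vec1$ are polynomials in the amount of the uniform distribution mixed in, and they are positive at the uniform distribution itself. So that amount can be chosen small with no weight equal to zero. Theorem 6.1 now applies. □

## 7. DISCUSSION: CHANGING THE MARKET

### 7.1 A Little Randomness

Theorem 6.1 rules out exact efficiency. It does not rule out approximate efficiency for a decision maker who can commit to sometimes acting at random. Random decisions have been suggested informally as a cure for selection bias [8]. In our model any positive amount suffices, without the inverse-probability scaling of payments used in [7].

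**COROLLARY 7.1.** *Suppose the decision maker takes a uniformly random action with probability $\varepsilon>0$ and otherwise uses MAX, with payments unchanged. Then a faithful equilibrium exists. In every faithful equilibrium, $Q^t\to P(\theta)$ almost surely and MAX selects the best action.*

PROOF. Since $\alpha_b\ge\varepsilon/n$, we have $R_b=\Theta$ and $M_b(\theta)=\{\theta\}$ for every $b$. Convergence follows from Lemma 4.1. For existence, use (1) with $\alpha_b=(1-\varepsilon)\alpha_b^{\mathcal A}+\varepsilon/n$. □

### 7.2 Signals That Stay Private

We have assumed that signals are disclosed. In the trial models, prices alone typically reveal them, and the threshold for efficiency remains the same.

**THEOREM 7.1.** *Consider either trial model under MAX with a fixed tie-breaking order, and suppose signals are never disclosed. For all prior densities outside a meager set in the $L^1$ topology, the following are equivalent:*

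1. *Some Bayes–Nash equilibrium takes the best action almost surely, even after any deviation by one trader.*
2. *The trials are separate, or $n+m\le5$.*

PROOF. Let $\alpha$ be efficient. Fix a finite history of signals and two values $z\ne z'$ of the next signal. Let $d\nu$ be $\alpha_1\,d\pi$ times the likelihood of the history. If (1) gives the same report after $z$ and $z'$, then
$$\iint\big(\ell_1(x)-\ell_1(x')\big)\big(f(z|x)f(z'|x')-f(z'|x)f(z|x')\big)\,d\nu(x)\,d\nu(x')=0 .$$
The left side is a continuous quadratic form in the prior. It is nonzero for a prior concentrated near two interior points of $R_1$ at which both $\ell_1$ and $f(z|\cdot)/f(z'|\cdot)$ differ. Along the segment from any prior to this one it is a nonzero polynomial, so its zero set is closed and nowhere dense. There are countably many histories. Outside a meager set of priors, the reports (1) therefore reveal the signals in turn.

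Assume statement 1. By induction, trader $t$ knows $z_1,\dots,z_t$. She cannot affect the decision, so she reports (1). Then (4) holds, and Step 3 of Theorem 4.1 shows that $\mathcal A$ is balanced. This gives statement 2.

Assume statement 2, so that $\mathcal A$ is strictly balanced. Let each trader decode the earlier reports in order, reading any unexpected report as some fixed signal, and then report (1). A deviation changes at most one decoded signal, so the decoded averages still converge to $\theta$. The first part of the proof of Theorem 4.1 shows that the best action is still taken. Reporting (1) is therefore optimal. □

Our results do not cover finite markets, or equilibria in which individual traders influence the decision.

**Open Problem 1.** *Does balance also determine which decision functions are limits of equilibria in finite markets that decide by time-averaged prices?*

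## 8. CONCLUSION

We studied a decision market with unlimited exponential-family evidence, in equilibria where no finite group of traders affects the decision. Such a market takes the best action from a balanced set, and with suitable tie-breaking every balanced set can occur. Faith in the market is justified when actions are tested separately. When they are tested on the same subjects, it is justified only if $n+m\le5$, whichever rule is applied to the closing prices.

Earlier work showed that randomization protects a decision market from traders who can steer it. Our results give a second reason to randomize, which applies when no trader can: the actions that will not be taken must still be priced well enough to lose.
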